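\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\FF}{\mathcal F}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Existence of convergent iterative methods]{Existence of convergent iterative methods for relatively quasi-nonexpansive multivalued mappings and equilibrium problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the separable, uniformly smooth and uniformly convex spaces in which some iterative method approximates the nearest common solution of an equilibrium problem and of fixed point problems for relatively quasi-nonexpansive multivalued mappings in the sense of Eslamian and Abkar. They are the spaces whose normalized duality mapping is weakly sequentially continuous. A method that finds some common solution exists for an equivalent norm if and only if the space embeds in an $\ell_2$-sum of finite-dimensional spaces. In $\ell_p$ and $L_p$, $p\neq2$, every deterministic method fails, even weakly and even when the solution is unique.
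\end{abstract}
\maketitle

\noindent{\bf Key words}: shrinking projection method, equilibrium problem, relatively quasi-nonexpansive multivalued mapping, duality mapping.

\noindent{\bf 2020 Mathematics Subject Classification}: 47H09, 47J25, 46B20.

\section{Introduction}

Throughout, $E$ is a real, uniformly smooth and uniformly convex Banach space, $J:E\to E^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $D\subset E$, the set of minimizers of $\phi(\cdot,x)$ on $D$ is written $\Pi_Dx$. Let $C\subset E$ be nonempty, closed and convex, and let $N(C)$ be the family of its nonempty subsets. For $T:C\to N(C)$ and $F:C\times C\to\mathbb R$, put
$$F(T)=\{x:x\in Tx\},\qquad EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$
The following notion is due to Eslamian and Abkar; see \cite[Definition 1.2]{E}.

\begin{defn}\label{rq}
A mapping $T:C\to N(C)$ is \emph{relatively quasi-nonexpansive} if $F(T)\ne\emptyset$ and $\Phi(Tx,Tp)\le\phi(x,p)$ for all $x\in C$, $p\in F(T)$, where
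$$\Phi(A,B)=\max\Big\{\sup_{q\in B}\inf_{y\in A}\phi(y,q),\ \sup_{y\in A}\inf_{q\in B}\phi(y,q)\Big\}.$$
It is \emph{closed} if $x_n\to x$ and $\dist(x_n,Tx_n)\to0$ imply $x\in Tx$.
\end{defn}

\begin{defn}
A \emph{problem} consists of a set $C$, a bifunction $F$ satisfying conditions (A1)--(A4) of Section 2, and closed relatively quasi-nonexpansive mappings $T_i:C\to N(C)$, $i\in\mathbb N$, such that the solution set
$$\FF=EP(F)\cap\bigcap_{i=1}^\infty F(T_i)$$
is nonempty and $T_ip=\{p\}$ for all $p\in\FF$ and all $i$.
\end{defn}

These are the hypotheses of \cite[Theorem 3.2]{E}. They cover \cite[Theorem 3.1]{E} as well, on replacing $T_ix$ by the set of its points nearest to $x$. Let $S_r$ be the resolvent of $F$. Both theorems assert that the shrinking projection iteration
\begin{equation}\label{old}
\begin{cases}
y_n=J^{-1}\big(a_{n,0}Jx_n+\sum_{i\ge1}a_{n,i}Jz_{n,i}\big),\qquad z_{n,i}\in T_ix_n,\\
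C_{n+1}=\{z\in C_n:\phi(z,S_{r_n}y_n)\le\phi(z,x_n)\},\qquad C_0=C,\\
x_{n+1}=\Pi_{C_{n+1}}x_0
\end{cases}
\end{equation}
converges strongly to $\Pi_\FF x_0$, provided that the weights $a_{n,i}$ sum to one, $\liminf_na_{n,0}a_{n,i}>0$ and $\liminf_nr_n>0$.

The order of the arguments of $\phi$ matters here. Definition \ref{rq} gives
\begin{equation}\label{right}
\phi(z,p)\le\phi(x,p)\qquad(z\in T_ix,\ p\in\FF),
\end{equation}
whereas the proof in \cite{E} uses $\phi(p,z)\le\phi(p,x)$. Under the latter inequality the argument is the standard one \cite{TTK,TZ}. But \eqref{right} also describes an established class: in the single-valued case it defines the generalized nonexpansive mappings of Ibaraki and Takahashi \cite{IT}, see also \cite{MRS}. Their natural fixed point sets are convex in $E^*$, while $EP(F)$ is convex in $E$. As we shall see, the problem posed in \cite{E} contains the problem of finding a point of
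$$\Sol(A,B)=\{x\in A:Jx\in B\}$$
for closed convex sets $A\subset E$ and $B\subset E^*$. This set can be far from convex. In $\ell_p$, $p\ne2$, the hyperplanes $A=\{x_1=1/2\}$ and $B=\{\xi_1=2^{1-p}\}$ give the sphere $\{x_1=1/2,\ \|x\|=1\}$.

The convergence theorems known to us keep all constraints convex in the same coordinates. Takahashi and Zembayashi \cite{TZ} work in $E$, as does the recent theorem of Uba \cite{U} for countably many Bregman constraints. In \cite{TZ2} the bifunction is moved to the dual space. Bauschke, Combettes and Noll \cite{BCN} alternate left and right Bregman projections, but onto two convex subsets of the same finite-dimensional space. So we ask:

\begin{quote}
In which spaces can the problem of \cite{E}, as it is stated, be solved by any iterative method at all?
\end{quote}

In this paper we show that, for separable $E$, the point $\Pi_\FF x_0$ can be approximated exactly when $J$ is weakly sequentially continuous (Theorem \ref{main}; see \cite{XKY} for this property). We also characterize, up to isomorphism, the spaces in which some point of $\FF$ can be approximated (Theorem \ref{iso}). The iteration \eqref{old} itself fails in every non-Hilbert space (Theorem \ref{hilb}). Our negative results use a resisting oracle, an idea of Nemirovsky and Yudin \cite{NY}.

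\section{Preliminaries}

The following facts are standard \cite{Ci}. The mapping $J$ is a homogeneous bijection and is the Fr\'echet derivative of $\frac12\|\cdot\|^2$. Its inverse is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets. If $x_n\wto x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$. Writing $\phi_*$ for the functional $\phi$ of $E^*$, we have $\phi(x,y)=\phi_*(Jy,Jx)$, and
\begin{equation}\label{three}
\phi(y,x)=\phi(y,u)+\phi(u,x)+2\langle y-u,Ju-Jx\rangle .
\end{equation}
The conditions on the bifunction are, for $x,y,z\in C$:
\begin{enumerate}
\item[(A1)] $F(x,x)=0$;
\item[(A2)] $F(x,y)+F(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
\item[(A4)] $F(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}

\begin{lem}[\cite{KT}]\label{kt}
If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.
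\end{lem}

\begin{lem}[\cite{BO,TZ}]\label{res}
Assume (A1)--(A4). For $x\in E$ and $r>0$ there is a unique $u=S_rx\in C$ such that
$$F(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\qquad\forall y\in C,$$
and $\phi(p,u)\le\phi(p,x)$ for $p\in EP(F)$. If $p\in C$ and $F(y,p)\le0$ for all $y\in C$, then $p\in EP(F)$.
\end{lem}

A \emph{weakly null tree} is a family of unit vectors, indexed by the nonempty finite increasing sequences of positive integers, in which the immediate successors of each index (including the empty one) form a weakly null sequence.

\begin{lem}[{\cite[Theorem 4.1]{OS}}]\label{os}
Let $X$ be separable and reflexive. If, for some $M$, every weakly null tree in $X$ has a branch $M$-equivalent to the unit vector basis of $\ell_2$, then $X$ embeds isomorphically in an $\ell_2$-sum of finite-dimensional spaces.
\end{lem}

\begin{defn}
A \emph{method} is a deterministic rule that knows $E$, $C$ and $x_0$. At step $n$ it asks for one value $F(x,y)$, $S_rx$ or $T_ix$, receives the exact answer, and outputs a point $x_n\in E$. The question and the output are arbitrary functions of the answers received so far.
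\end{defn}

No continuity or computability is required. A step with finitely many questions can be split into several steps.

Our counterexamples have a special form. For a convex Lipschitz function $f\ge0$ on $E$, let $R^f_rx$ be the minimizer of $2rf+\phi(\cdot,x)$. This is the resolvent of the bifunction $f(y)-f(x)$, which satisfies (A1)--(A4) on $E\times E$. By \eqref{three}, $u=R^f_rx$ satisfies
\begin{equation}\label{prox}
2rf(u)+\phi(u,x)+\phi(y,u)\le2rf(y)+\phi(y,x)\qquad\forall y\in E .
\end{equation}
Let $g\ge0$ be convex and Lipschitz on $E^*$, and suppose that $\Sol(\{f=0\},\{g=0\})\ne\emptyset$. The \emph{test problem} $(f,g)$ is
$$C=E,\qquad F(x,y)=f(y)-f(x),\qquad T_i=T=J^{-1}R^g_1J\quad(i\in\mathbb N).$$
Let us check that it is a problem. Clearly $EP(F)=\{f=0\}$, and $Tp=p$ if $g(Jp)=0$. The inequality defining the resolvent reads
$$g(\xi)-g(JTx)+\langle Tx-x,\xi-JTx\rangle\ge0\qquad\forall\xi\in E^*.$$
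It shows that $x_n\to x$ and $x_n-Tx_n\to0$ force $g(Jx)=0$. Hence $T$ is closed and $F(T)=J^{-1}\{g=0\}$. For $p\in F(T)$, Lemma \ref{res} in $E^*$ gives
$$\phi(Tx,p)=\phi_*(Jp,R^g_1Jx)\le\phi_*(Jp,Jx)=\phi(x,p).$$
So we have a problem, with $\FF=\Sol(\{f=0\},\{g=0\})$. On test problems we allow a method to ask for any of $f(x)$, $g(\xi)$, $R^f_rx$, $R^g_r\xi$. This only makes it stronger.

\medskip
For the rest of this section $E$ is separable. We call $(y,y^*)$ a \emph{limit pair} of $U\subset E$ if $v_j\wto y$ and $Jv_j\wto y^*$ for some sequence $\{v_j\}$ in $U$. The pair is \emph{singular} if $y^*\ne Jy$. By reflexivity, $J$ is weakly sequentially continuous on a closed convex set $U$ exactly when $U$ has no singular limit pair. The limit pairs of a small ball about $x$ are close in norm to $(x,Jx)$. Put
$$\Delta(y,y^*)=\langle y,y^*\rangle-\|y\|^2 .$$

\begin{lem}\label{defect}
If $(y,y^*)$ is a singular limit pair of $E$, then there are limit pairs $(b,b^*)$ of $E$, with $b$ arbitrarily close to $y$, such that $0<|\Delta(b,b^*)|<\|b\|^2$.
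\end{lem}

\begin{proof}
Write $v_j=y+w_j$. By separability and uniform continuity, we may pass to a subsequence such that $J(z+w_j)$ has a weak limit $\widetilde Jz$ for every $z$. The mapping $\widetilde J$ is norm continuous. Integrating along segments, we see that
$$\psi(z)=\lim_j\tfrac12\big(\|z+w_j\|^2-\|w_j\|^2-\|z\|^2\big)$$
exists and has derivative $\widetilde J-J$. As $\psi'(y)=y^*-Jy\ne0$, there are points $b$ arbitrarily close to $y$ with $\psi(b)\neq0=\psi(0)$. For such $b$, the continuous function
$$e(s)=s^{-1}\langle b,\widetilde J(sb)-J(sb)\rangle,\qquad s>0,$$
is not identically zero. The sequence $b+w_j/s$ has the limit pair $(b,\widetilde J(sb)/s)$, at which $\Delta$ equals $e(s)$. Continuity of $J$ at $b$ gives $e(s)\to0$ as $s\to\infty$. So $0<|e(s)|<\|b\|^2$ for some $s$.
\end{proof}

\begin{lem}\label{isol}
Let $b_m\wto b$, $Jb_m\wto b^*$ and $0<\sigma\Delta(b,b^*)<\|b\|^2$, where $\sigma=\pm1$. Put
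$$\theta=1+\frac{\Delta(b,b^*)}{2\|b\|^2},\qquad a=\theta b,\qquad\omega(x)=\sigma\langle x,Ja\rangle .$$
After finitely many $b_m$ are deleted, there are $\eta>0$ and $\beta\in\mathbb R$ such that the following hold whenever $\|y-a\|\le\eta$, $\|y^*-Ja\|\le\eta$ and $\sigma\Delta(y,y^*)\ge0$:
\begin{enumerate}
\item[(i)] $\omega(y)>\beta$;
\item[(ii)] if $x\in\Sol(\co\{y,b,b_m\},\co\{y^*,b^*,Jb_m\})$ and $\omega(x)>\beta$, then $x=y$ and $y^*=Jy$;
\item[(iii)] $\Sol([y,b],[y^*,b^*])$ is $\{y\}$ if $y^*=Jy$, and is empty otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
Direct calculation gives
$$\sigma\langle a-b,Ja\rangle=\sigma\langle a,b^*-Ja\rangle=\tfrac12\theta|\Delta(b,b^*)|=:3\gamma>0 .$$
After deleting finitely many terms, we have $\omega(a-w)\ge2\gamma$ and $\sigma\langle a,w^*-Ja\rangle\ge2\gamma$ for all $w\in[b,b_m]$, $w^*\in[b^*,Jb_m]$ and all $m$. These $w,w^*$ are bounded and $J$ is continuous. So there are $\lambda_0\in(0,1)$ and $\eta>0$ such that, for $y,y^*$ as in the statement,
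$$\omega(y-w)\ge\gamma,\qquad\sigma\langle y,w^*-y^*\rangle\ge\gamma,\qquad\sigma\langle y-w,2J\xi-J\xi'\rangle\ge\gamma$$
for all $\xi,\xi'\in[y,y+\lambda_0(w-y)]$. Put $\beta=\omega(a)-\gamma\lambda_0/2$ and decrease $\eta$ so that $\eta\|a\|<\gamma\lambda_0/2$. This gives (i).

In (ii), write $x=y+\lambda(w-y)$ and $Jx=y^*+\mu(w^*-y^*)$ with $\lambda,\mu\in[0,1]$. If $\lambda\ge\lambda_0$, then $\omega(x)\le\omega(y)-\gamma\lambda_0<\beta$. So $\lambda<\lambda_0$. By the mean value theorem, for some $\xi\in[y,x]$,
$$\langle y,Jx\rangle-\|y\|^2=\|x\|^2-\|y\|^2-\langle x-y,Jx\rangle=\lambda\langle w-y,2J\xi-Jx\rangle .$$
The left side also equals $\Delta(y,y^*)+\mu\langle y,w^*-y^*\rangle$. Multiplying by $\sigma$ gives $\gamma\mu\le-\gamma\lambda$. Hence $\lambda=\mu=0$, which proves (ii).

Finally, let $x\in\Sol([a,b],[Ja,b^*])$. Then $x=sb$ with $s$ between $1$ and $\theta$. Also $s\|b\|^2=\langle b,Jx\rangle$, so $s$ lies between $\theta$ and $2\theta-1$. Hence $x=a$. By compactness of the segments and continuity of $J$, we can decrease $\eta$ so that $\omega>\beta$ on $\Sol([y,b],[y^*,b^*])$. Now (iii) follows from (ii).
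\end{proof}

\begin{lem}\label{uniq}
Let $A\subset E$ and $B\subset E^*$ be nonempty, compact and convex. Let $W\subset E$ be closed with $W\cap\Sol(A,B)=\emptyset$, and let $w\in W$. Then there is $z\in\Sol(\co(A,w),\co(B,Jw))$ such that
$$W\cap\Sol(\co(A,z),\co(B,Jz))=\{z\}.$$
\end{lem}

\begin{proof}
Consider all representations
$$z=(1-\lambda)p+\lambda w\in W,\qquad Jz=(1-\mu)q+\mu Jw,$$
with $p\in A$, $q\in B$ and $\lambda,\mu\in[0,1]$. The admissible $(p,q,\lambda,\mu)$ form a nonempty compact set. Choose one that minimizes $\lambda+\mu$. The minimum is positive, by hypothesis. Suppose that $z'=(1-s)p'+sz\in W$ and $Jz'=(1-t)q'+tJz$, with $p'\in A$, $q'\in B$ and $s,t\in[0,1]$. Then $z'$ has a representation with coefficients $s\lambda$ and $t\mu$. Minimality forces $s=1$ or $t=1$, and in either case $z'=z$.
\end{proof}

We now set up the resisting oracle. Define a weaker norm on $E$ by $|x|=\sum_j2^{-j}|\langle x,h_j\rangle|$, where $\{h_j\}$ is dense in the unit ball of $E^*$, and define $|\cdot|$ on $E^*$ in the same way. Weakly convergent sequences converge in $|\cdot|$. Until the end of this section, distances and neighbourhoods refer to $|\cdot|$.

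A \emph{configuration} is a pair $K=(A,B)$ of nonempty, norm compact, convex subsets of $E$ and $E^*$ whose affine hulls do not contain the origin. We write $rK=(rA,rB)$, so that $\Sol(rK)=r\Sol(K)$. Inclusions between configurations are componentwise, and $d(K,K')$ is the larger of the two Hausdorff distances.

A \emph{record} is a quadruple $\pi=(f,g,P,Q)$. Here $f,g\ge0$ are convex functions on $E$ and $E^*$, $1$-Lipschitz for $|\cdot|$, and $P\subset\{f>0\}$, $Q\subset\{g>0\}$ are finite sets. We use the following terms.
\begin{itemize}
\item A pair $(f',g')$ \emph{obeys} $\pi$ if $f'\ge f$, $g'\ge g$, $f'=f$ on $P$ and $g'=g$ on $Q$. A record $(f',g',P',Q')$ \emph{extends} $\pi$ if in addition $P'\supset P$ and $Q'\supset Q$.
\item $\pi$ \emph{admits} $K=(A,B)$ if $f$ and $g$ vanish on neighbourhoods of $A$ and $B$. It then admits all configurations contained in $K$, and all those sufficiently $d$-close to $K$.
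\item $\pi$ is \emph{$\varepsilon$-tight} for $K$ if the zeros of $f$ and $g$ lie within $\varepsilon$ of $A$ and $B$.
\end{itemize}
Records can be passed to the limit as follows.
\begin{enumerate}
\item[(L)] Let $\pi_k=(f_k,g_k,P_k,Q_k)$ be successive extensions. Suppose that $\pi_k$ admits $K_k$ and is $\varepsilon_k$-tight for it, where $\varepsilon_k\to0$ and $d(K_k,K)\to0$. Then $(\sup f_k,\sup g_k)$ obeys every $\pi_k$, and its pair of zero sets is $K$.
\end{enumerate}
Indeed, write $K_k=(A_k,B_k)$ and $K=(A,B)$. The function $f_j$ vanishes on $A_k$ for $k\ge j$, hence on $A$. So $\sup f_k$ is finite, convex and Lipschitz. Each of its zeros has distance zero from the compact set $A$. The same applies to $\sup g_k$.

\begin{lem}\label{force}
Fix a method. Let $\pi$ admit $sK$, where $1\le s<2$ and $\Sol(K)\neq\emptyset$. Then there are $r\in(s,2)$ and successive extensions $\pi^1,\pi^2,\dots$ of $\pi$ such that:
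\begin{enumerate}
\item[(i)] $\pi^n$ admits $rK$ and is $1/n$-tight for it;
\item[(ii)] the first $n$ answers, and hence $x_1,\dots,x_n$, are the same on all test problems obeying $\pi^n$.
\end{enumerate}
In particular, by (L), a test problem with solution set $r\Sol(K)$ obeys every $\pi^n$.
\end{lem}

\begin{proof}
Let $K=(A,B)$ and $\pi^0=\pi$. Along with $\pi^n$ we construct nested, nondegenerate, compact intervals $I_n\subset(s,2)$ such that $\pi^n$ admits $tK$ for all $t\in I_n$. Any such interval close enough to $s$ serves as $I_0$.

Let $\pi^{n-1}=(f,g,P,Q)$ and $I_{n-1}$ be given. The $n$th question is then determined. By symmetry we may assume that it concerns $f$. Put $u=x$ if it asks for $f(x)$, and $u=R^f_\rho x$ if it asks for the resolvent at $x$ with parameter $\rho$.

Since the affine hull of $A$ misses $0$, we have $u\in tA$ for at most one $t>0$. Choose $t$ in the interior of $I_{n-1}$ with $u\notin tA$, and choose $0<\delta<\min\{1/(2n),\dist(u,tA)\}$. For $0<\varepsilon<1$ put
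$$f_\varepsilon=\max\{f,\ \varepsilon(\dist(\cdot,tA)-\delta)\},\qquad g_\varepsilon=\max\{g,\ \varepsilon(\dist(\cdot,tB)-\delta)\}.$$
For small $\varepsilon$ this pair obeys $\pi^{n-1}$, because $f>0$ on $P$ and $g>0$ on $Q$.

Let $u_\varepsilon=x$ in the first case and $u_\varepsilon=R^{f_\varepsilon}_\rho x$ in the second. In the second case, \eqref{prox} and $f\le f_\varepsilon$ give
$$2\rho f(u)+\phi(u,x)+\phi(u_\varepsilon,u)\le2\rho f_\varepsilon(u_\varepsilon)+\phi(u_\varepsilon,x)\le2\rho f_\varepsilon(u)+\phi(u,x).$$
So $u_\varepsilon\to u$ as $\varepsilon\to0$, by Lemma \ref{kt}. In both cases, therefore, $f_\varepsilon(u_\varepsilon)>0$ for small $\varepsilon$. Fix such an $\varepsilon$ and put $\pi^n=(f_\varepsilon,g_\varepsilon,P\cup\{u_\varepsilon\},Q)$.

Increasing $f_\varepsilon$ without changing its value at $u_\varepsilon$ does not change the $n$th answer. This gives (ii). The record $\pi^n$ admits $tK$ and is $\delta$-tight for it. Choose $I_n\subset I_{n-1}$ around $t$ so short that $\pi^n$ admits $t'K$ and $d(t'K,tK)<1/(2n)$ for all $t'\in I_n$. Any $r\in\bigcap_nI_n$ satisfies (i).
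\end{proof}

\section{Main Results}

We begin with a convergence theorem. The iteration uses two kinds of cuts, half-spaces of $E$ for the bifunction and half-spaces of $E^*$ for the mappings.

\begin{thm}\label{pos}
Suppose that $J$ is weakly sequentially continuous. Given a problem, a point $x_0\in E$ and numbers $r_n>0$ with $\inf_nr_n>0$, put $D_1=C$ and, for $n\geq1$,
$$\begin{cases}
x_n\in\Pi_{D_n}x_0,\\
u_n=S_{r_n}x_n,\qquad z_{n,i}\in T_ix_n\quad(i\le n),\\
D_{n+1}=\{z\in D_n:\ \phi(z,u_n)\le\phi(z,x_n),\ \ \phi(z_{n,i},z)\le\phi(x_n,z)\ \ \forall i\le n\}.
\end{cases}$$
\begin{enumerate}
\item[(i)] The iteration is well defined, and every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $\Pi_\FF x_0$. In particular $x_n\to\Pi_\FF x_0$ whenever this set is a singleton.
\item[(ii)] If $E$ is separable, there is another rule for choosing $x_n\in D_n$ under which $\{x_n\}$ converges strongly to a point of $\FF$ on every problem.
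\end{enumerate}
\end{thm}

\begin{proof}
First let $x_n\in D_n$ be chosen arbitrarily. By Lemma \ref{res} and \eqref{right}, $\FF\subset D_n$ for all $n$. The first inequality defining $D_{n+1}$ is affine in $z$, and the others are affine in $Jz$. So each $D_n$ is weakly sequentially closed. Put $D=\bigcap_nD_n$.

We claim that every strong cluster point $p$ of $\{x_n\}$ lies in $\FF$. Since $p\in D$, along a subsequence converging to $p$ we have
$$\phi(p,u_n)\le\phi(p,x_n)\to0,\qquad\phi(z_{n,i},p)\le\phi(x_n,p)\to0 .$$
Thus $u_n\to p$ and $z_{n,i}\to p$ along it, and closedness gives $p\in F(T_i)$ for each $i$. By (A2), along the same subsequence,
$$F(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jx_n\rangle\to0\qquad(y\in C).$$
Hence $F(y,p)\le0$ by (A4), and $p\in EP(F)$ by Lemma \ref{res}. This proves the claim.

(i) The function $\phi(\cdot,x_0)$ is coercive and weakly lower semicontinuous, so $\Pi_{D_n}x_0\neq\emptyset$. We have
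\begin{equation}\label{min}
\phi(x_n,x_0)\le\phi(q,x_0)\qquad\forall q\in D,
\end{equation}
so $\{x_n\}$ is bounded. Let $x_{n_k}\wto p$. Then $p\in D$, and \eqref{min} with $q=p$ gives $\limsup\|x_{n_k}\|\le\|p\|$. Hence $x_{n_k}\to p$, and $p\in\FF$ by the claim. Now \eqref{min} with $q\in\FF$ shows that $p\in\Pi_\FF x_0$.

(ii) We use the selection of Kuratowski and Ryll-Nardzewski \cite{KR}. Let $\{e_i\}$ be dense in $E$, and let $B_{i,k}$ be the closed ball with centre $e_i$ and radius $2^{-k}$. For a nonempty weakly sequentially closed set $X$, put $X^0=X$ and $X^k=X^{k-1}\cap B_{i_k,k}$, where $i_k=i_k(X)$ is the least index that makes this set nonempty. Let $s(X)$ be the single point of $\bigcap_kX^k$, and take $x_n=s(D_n)$.

We show by induction on $k$ that $i_k(D_n)=i_k(D)$ for large $n$. Suppose this holds for all smaller $k$. Then $i_k(D_n)\le i_k(D)$ for large $n$. For each $i<i_k(D)$, the weakly compact sets $D_n^{k-1}\cap B_{i,k}$ eventually decrease and have empty intersection, so they are eventually empty. This completes the induction. Thus $x_n\to s(D)$, and the claim applies.
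\end{proof}

\noindent{\bf Remark.} The set $\Pi_\FF x_0$ in (i) is a singleton for all $x_0$ in a dense $G_\delta$ subset of $E$. Indeed, if $p\in\Pi_\FF x_0$, then $2p$ is a subgradient at $Jx_0$ of the continuous convex function $\xi\mapsto\sup_{q\in\FF}(2\langle q,\xi\rangle-\|q\|^2)$ on $E^*$. This function is differentiable on a dense $G_\delta$ set \cite{As}.

\medskip
The next theorem shows that no method can dispense with the hypothesis on $J$.

\begin{thm}\label{main}
Let $E$ be separable. The following are equivalent.
\begin{enumerate}
\item[(a)] $J$ is weakly sequentially continuous.
\item[(b)] Some method converges strongly to $\Pi_\FF x_0$ for every problem and every $x_0$ for which $\Pi_\FF x_0$ is a singleton.
\item[(c)] For each $x_0$, some method converges weakly to $\Pi_\FF x_0$ on every test problem for which $\FF$ has at most two points and $\Pi_\FF x_0$ is a singleton.
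\end{enumerate}
\end{thm}

If one asks only for a solution, and not for the nearest one, a local form of (a) is still necessary.

\begin{thm}\label{local}
Let $E$ be separable. Suppose that some method converges weakly to the solution of every test problem that has exactly one solution. Then every open ball of $E$ contains a ball on which $J$ is weakly sequentially continuous.
\end{thm}

\begin{proof}[Proof of Theorems \ref{main} and \ref{local}]
Theorem \ref{pos} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. We derive a contradiction in each of two cases.

\emph{Case I}: (c) holds and (a) fails.

\emph{Case II}: the hypothesis of Theorem \ref{local} holds, and there is an open ball $U_0$ in which every ball has a singular limit pair.

\smallskip
\emph{Step 1. Choice of the data.} In both cases $E$ is infinite-dimensional, and Lemma \ref{defect} gives a limit pair $(b,b^*)$ and a sign $\sigma$ with $0<\sigma\Delta(b,b^*)<\|b\|^2$. In Case II we take $b\in U_0$, and we may assume that
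\begin{equation}\label{sign}
\text{every ball in $U_0$ has a singular limit pair with }\sigma\Delta\ge0 .
\end{equation}
Indeed, if \eqref{sign} fails, there is an open ball $U_1\subset U_0$ all of whose singular limit pairs satisfy $\sigma\Delta<0$. Replace $U_0$ by $U_1$ and $\sigma$ by $-\sigma$. Replace $(b,b^*)$ by a singular limit pair of a closed ball in $U_1$ with nonzero centre, so small that $|\Delta(b,b^*)|<\|b\|^2$.

Let $b_m,\theta,a,\omega,\eta,\beta$ be as in Lemma \ref{isol}, and put $W=\{\omega\le\beta\}$. Both $b$ and $b^*$ are nonzero, since $\langle b,b^*\rangle>0$. Choose a small open ball $U$, with centre near $a$ and off the lines $\mathbb Rb$ and $\mathbb RJ^{-1}b^*$, all of whose limit pairs satisfy
$$\|y-a\|\le\eta,\qquad\|y^*-Ja\|\le\eta,\qquad y\notin\mathbb Rb,\qquad y^*\notin\mathbb Rb^* .$$
For these pairs, $K(y,y^*)=([y,b],[y^*,b^*])$ is a configuration. Write $K(y)=K(y,Jy)$ for $y\in\overline U$. In Case II we take $U\subset\theta U_0$, which is a neighbourhood of $a$. By homogeneity, \eqref{sign} then holds with $U$ in place of $U_0$.

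Fix $c_1\in U$. In Case I put $x_0=-\sigma\Lambda a$ with $\Lambda>0$, so that
$$\phi(x,x_0)=\|x\|^2+2\Lambda\omega(x)+\|x_0\|^2 .$$
Since $\omega(c_1)>\beta$ and $\{b_m\}$ is bounded, we can fix $\Lambda$ so large that
\begin{equation}\label{near}
\phi(rz,x_0)<\phi(rc_1,x_0)\qquad(1\le r\le2,\ z\in W\cap\co\{c_1,b,b_m\},\ m\in\mathbb N).
\end{equation}
Now fix the method given by (c) for this $x_0$ in Case I, or by the hypothesis in Case II.

\smallskip
\emph{Step 2. The induction.} We construct successive extensions $\pi_k$, numbers $1=r_1<r_2<\dots<2$ and points $c_k\in U$ such that $\pi_k$ admits $r_kK(c_k)$. Start with $\pi_1=(0,0,\emptyset,\emptyset)$.

Given $\pi_k,r_k,c_k$, we choose a sequence $\{v_j\}$ in $U$ with limit pair $(y,y^*)$. In Case I take the constant sequence $v_j=c_k$. In Case II take a ball in $U$ about $c_k$, of radius at most $2^{-k}$, so small that $\pi_k$ admits $r_kK(y,y^*)$ for each of its limit pairs. Choose $\{v_j\}$ in this ball with a singular limit pair satisfying $\sigma\Delta(y,y^*)\ge0$. In both cases Lemma \ref{isol} applies to $(y,y^*)$, and $\pi_k$ admits $r_kK(y,y^*)$.

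As $b^*\ne Jb$, neither $\{b_m\}$ nor $\{Jb_m\}$ has a norm convergent subsequence. So for large $m$ the triples $y,b,b_m$ and $y^*,b^*,Jb_m$ are linearly independent, and
$$H_m=\big(\co\{y,b,b_m\},\ \co\{y^*,b^*,Jb_m\}\big)$$
is a configuration. Moreover $d(H_m,K(y,y^*))\to0$. Fix a large $m$ such that this distance is less than $2^{-k}$ and $\pi_k$ admits $r_kH_m$.

By Lemma \ref{isol}(ii), $b_m\in W$. By parts (i) and (iii), $W$ misses $\Sol(K(y,y^*))$. Lemma \ref{uniq} therefore gives a point $z$ and a configuration $L$ with
$$K(y,y^*)\subset L\subset H_m,\qquad W\cap\Sol(L)=\{z\}.$$
By Lemma \ref{isol}(ii) again, $\Sol(L)=\{z,c_1\}$ in Case I and $\Sol(L)=\{z\}$ in Case II.

Apply Lemma \ref{force} to $\pi_k$, $r_k$ and $L$. It gives $r_{k+1}\in(r_k,2)$, records $\pi^n$, and a test problem with solution set $r_{k+1}\Sol(L)$ that obeys them all. On this problem the method converges weakly to $r_{k+1}z$; in Case I this follows from \eqref{near}. Hence there is $n_k\ge2^k$ with
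\begin{equation}\label{low}
\omega(x_{n_k})<r_{k+1}\beta+2^{-k}.
\end{equation}
Put $\pi_{k+1}=\pi^{n_k}$. Then \eqref{low} holds on every test problem obeying $\pi_{k+1}$.

The record $\pi_{k+1}$ admits $r_{k+1}L$, hence also $r_{k+1}K(y,y^*)$. Since $d(K(v_j),K(y,y^*))\to0$, we can take $c_{k+1}=v_j$ with $j$ so large that this distance is less than $2^{-k}$ and $\pi_{k+1}$ admits $r_{k+1}K(c_{k+1})$. Then $\pi_{k+1}$ is $5\cdot2^{-k}$-tight for $r_{k+1}K(c_{k+1})$, and $\|c_{k+1}-c_k\|\le2^{-k}$.

\smallskip
\emph{Step 3. The limit.} We have $r_k\to r\in[1,2]$ and $c_k\to c\in\overline U$ in norm, so $d(r_kK(c_k),rK(c))\to0$. By (L), some pair $(f,g)$ with zero sets $rK(c)$ obeys every $\pi_k$. By Lemma \ref{isol}, it is a test problem whose only solution is $rc$, and $\omega(rc)>r\beta$. But \eqref{low} gives $\limsup_k\omega(x_{n_k})\le r\beta$ on this problem. So the method does not converge weakly to $rc$, a contradiction in both cases.
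\end{proof}

For the particular iteration \eqref{old}, even condition (a) is not enough.

\begin{thm}\label{hilb}
If $E$ is not a Hilbert space, there is a problem with $F=0$, a continuous single-valued mapping $T_i=T$ and a unique solution, on which \eqref{old} does not converge to the solution for some starting point and admissible parameters.
\end{thm}

\begin{proof}
If $\phi$ were symmetric, $\langle x,Jy\rangle$ would be an inner product inducing the norm. So there are $p,z$ with $\phi(z,p)<\phi(p,z)$, and necessarily $p\ne0$. Since $\phi(tp,p)=\phi(p,tp)=(t-1)^2\|p\|^2$, we can choose $x_0=tp$ with
$$\phi(z,p)<\phi(x_0,p)=\phi(p,x_0)<\phi(p,z).$$
Let $\chi:E\to[0,1]$ be continuous, with $\chi(x_0)=1$ and $\chi(x)=0$ whenever $\phi(x,p)\le\phi(z,p)$. Put $C=E$ and $Tx=p+\chi(x)(z-p)$. Then $Tp=p$, and by convexity
$$\phi(Tx,p)\le\chi(x)\phi(z,p)<\phi(x,p)\qquad(x\ne p).$$
So we have a problem with $\FF=\{p\}$. Take $r_n=1$, $a_{n,0}=\alpha$ and $a_{n,i}=(1-\alpha)2^{-i}$. The resolvent is the identity, and $y_0\to z$ as $\alpha\downarrow0$. For small $\alpha$ we get $\phi(p,y_0)>\phi(p,x_0)$. Hence $p$ lies outside the closed convex set $C_1$, which contains all later iterates.
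\end{proof}

\noindent{\bf Remark.} In a Hilbert space the two orders of the arguments agree, so the Hilbert space results of \cite[Section 4]{E} are not affected. The sets $D_n$ of Theorem \ref{pos} are in general nonconvex, and we make no claim about the cost of a step.

\section{Some Applications to Renormings and Classical Spaces}

Call a norm on $E$ \emph{admissible} if it is equivalent to the given one, uniformly smooth and uniformly convex. For such a norm, $J$, $\phi$, problems and methods are all defined with respect to it.

\begin{thm}\label{iso}
Let $E$ be separable. The following are equivalent.
\begin{enumerate}
\item[(a)] $E$ is isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.
\item[(b)] For some admissible norm, $J$ is weakly sequentially continuous.
\item[(c)] For some admissible norm, some method converges strongly to a solution of every problem.
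\item[(d)] For some admissible norm, some method converges weakly to the solution of every test problem that has exactly one solution.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{pos}(ii) gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. We may assume that $\dim E=\infty$.

(d)$\Rightarrow$(a). We work with the norm in (d). By Theorem \ref{local} and homogeneity, $J$ is weakly sequentially continuous on a closed ball of radius $2$, with centre $a$ say. The function $h(v)=\phi(a+v,a)$ is convex, and $h(0)=0$. By Lemma \ref{kt}, $0<m_0\le h\le M_0$ on the unit sphere, for some constants $m_0,M_0$.

Let $\{w_n\}$ be normalized and weakly null, let $\|v\|\le1$, and let $0<t\le1$. Then
\begin{gather*}
h(v+tw_n)-h(tw_n)-h(v)=2\int_0^1\langle v,J(a+sv+tw_n)-J(a+sv)\rangle\,ds\to0,\\
\frac{d}{dt}\,\frac{h(tw_n)}{t^2}=\frac2{t^3}\big(\langle a,Ja-J(a+tw_n)\rangle+t\langle w_n,Ja\rangle\big)\to0 .
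\end{gather*}
Integrating the second relation over $[t,1]$, we obtain
$$h(v+tw_n)-h(v)-t^2h(w_n)\to0 .$$
As $h$ is Lipschitz on bounded sets, the convergence is uniform for $t\in[0,1]$ and $v$ in a compact subset of the unit ball. The same holds for $\{-w_n\}$.

Put $\delta^2=m_0/(2M_0)$ and choose $\varepsilon_k>0$ with $\sum\varepsilon_k\le m_0\delta^2/2$. In any weakly null tree we can now choose a branch $\{e_k\}$ inductively so that
$$m_0t^2-\varepsilon_k\le h(v+te_k)-h(v)\le M_0t^2+\varepsilon_k$$
for $|t|\le1$ and $v$ in the unit ball of $\operatorname{span}\{e_1,\dots,e_{k-1}\}$.

Let $v=\sum t_ke_k$ be a finite sum with $\sum t_k^2=\delta^2$. By induction, each partial sum satisfies $h\le M_0\delta^2+m_0\delta^2/2<m_0$, and so lies in the unit ball by convexity. Also $m_0\delta^2/2\le h(v)\le M_0\|v\|$. Thus $\delta^4\le\|v\|\le1$, and Lemma \ref{os} gives (a).

(a)$\Rightarrow$(b). We represent $E$ as a quotient of an $\ell_2$-sum of its own finite-dimensional subspaces, by a blocking argument in the manner of Johnson and Zippin \cite{JZ}. Regard $E$ as a subspace of $Z=(\sum_nF_n)_{\ell_2}$, with $\dim F_n<\infty$, and use the norm of $Z$ for the moment. Let $P_n$ be the natural projections, with $P_0=0$, and put $E_n=E\cap\ker P_n$. Since $P_n$ has finite rank, there are constants $1\le\kappa_0\le\kappa_1\le\cdots$ with $\dist(v,E_n)\le\kappa_n\|P_nv\|$ for $v\in E$.

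Put $n_{-1}=n_0=0$, $\varepsilon_0=0$ and $\Gamma_0=\{(0,0)\}$. Given $n_{j-1}$, let $\varepsilon_j=2^{-j-3}/\kappa_{n_{j-1}}$. The weakly open sets
$$\{x:\|P_tx-e\|<\varepsilon_j\},\qquad t>n_{j-1},\ e\in E,$$
cover the unit ball of $E$. Let $\Gamma_j$ be the set of pairs $(t,e)$ in a finite subcover. For each $(t,e)\in\Gamma_j$ and $(t',e')\in\Gamma_{j-1}$, choose a point of $E_{n_{j-2}}$ nearest to $e-e'$, and let $G_j$ be the span of these finitely many points. Finally, choose $n_j$ larger than every $t$ occurring in $\Gamma_j$ and such that $\|v-P_{n_j}v\|\le2^{-j}\|v\|$ on $G_j$.

Let $Y=(\sum_jG_j)_{\ell_2}$ and define $\Sigma:Y\to E$ by $\Sigma(v_j)=\sum_jv_j$. The vectors $P_{n_j}v_j$ with $j$ even have disjoint supports, as do those with $j$ odd. Hence $\|\Sigma\|\le3$.

For $x$ in the unit ball of $E$, choose $(t_j,e_j)\in\Gamma_j$ with $\|P_{t_j}x-e_j\|\le\varepsilon_j$. Let $v_j\in G_j$ be the point chosen for $e_j-e_{j-1}$. The vector $(P_{t_j}-P_{t_{j-1}})x$ is annihilated by $P_{n_{j-2}}$, so
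$$\sum_j\|v_j-(P_{t_j}-P_{t_{j-1}})x\|\le\sum_j2\kappa_{n_{j-2}}(\varepsilon_j+\varepsilon_{j-1})\le\tfrac12 .$$
Thus $\|(v_j)\|\le3/2$ and $\|x-\Sigma(v_j)\|\le1/2$. By iteration, $\Sigma$ is onto.

Now give each $G_j$ the original norm of $E$. Then $Y$ is a subspace of $\ell_2(E)$, so it is uniformly convex and uniformly smooth, by Day's theorem \cite{Da} for $E$ and $E^*$. Hence the quotient norm that $\Sigma$ induces on $E$ is admissible. For this norm, $E^*$ is isometric to a subspace of $Y^*=(\sum_jG_j^*)_{\ell_2}$.

The duality mapping of $Y^*$ acts coordinatewise, by continuous maps of finite-dimensional spaces. It is therefore weakly sequentially continuous. So is the duality mapping of any subspace, which is obtained by restricting functionals. Thus $J^{-1}$ is weakly sequentially continuous. Hence $E$ has no singular limit pair, and (b) follows.
\end{proof}

\begin{cor}
Let $E$ be separable and contain an isomorphic copy of $\ell_p$ for some $p\ne2$. For every admissible norm and every method, there is a test problem with exactly one solution to which the method does not converge weakly. This applies to $\ell_p$, $L_p[0,1]$, the Sobolev spaces $W^{k,p}(\mathbb R^d)$ and the Schatten classes $\mathcal S_p$, for $1<p<\infty$, $p\neq2$.
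\end{cor}

\begin{proof}
In an $\ell_2$-sum of finite-dimensional spaces, every normalized weakly null sequence has a subsequence equivalent to the basis of $\ell_2$. So $\ell_p$ does not embed in such a sum, and Theorem \ref{iso} applies.
\end{proof}

\begin{cor}
Let $E=(\sum_n\ell_p^n)_{\ell_q}$ with $1<p,q<\infty$. Some method converges strongly to a solution of every problem in $E$ if and only if $q=2$.
\end{cor}

\begin{proof}
The space contains $\ell_q$, so the previous corollary applies when $q\ne2$. When $q=2$, the duality mapping acts coordinatewise, and Theorem \ref{pos}(ii) applies.
\end{proof}

\noindent{\bf Remark.} For the nearest solution, Theorem \ref{main} is a characterization for each fixed norm. For an arbitrary solution, Theorem \ref{iso} is a characterization only up to renorming. For a fixed norm the exact condition lies between those of Theorems \ref{pos} and \ref{local}, and we have not determined it.

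\end{document}
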